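# Multi-consensus on the exp2-ring: the acceleration exponent of its gossip matrix is 0.6257…

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every iteration, PMGT-VR averages the vectors of $m$ agents to relative accuracy $\rho$. Its authors suggest the exp2-ring as a network and estimate that $O(\sqrt{\log m}\,\log\frac1\rho)$ gossip rounds then suffice. This estimate presumes a symmetric gossip matrix, but the exp2-ring is directed. We ask how much acceleration it really permits. On large rings, FastMix diverges. For fixed $\rho$, the best scheme built from the gossip matrix takes $\Theta((\log m)^{\gamma})$ rounds, where $\gamma=0.6257\ldots$ is an explicit constant attached to the doubling map of the circle. Over a very wide range of accuracies it takes $(\log m)^{\gamma}\log\frac1\rho$ rounds, up to a power of $\log\log\frac1\rho$. We also show that the gossip matrix, rather than the network, causes the nearly linear cost in $\log\frac1\rho$. If different links may carry different vectors, the optimal number of rounds is $\Theta\big(\min\{\log m,\sqrt{\log m\cdot\log(1/\rho)}\}\big)$ for every $m$ and every $\rho\le\frac12$.

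**Index Terms.** Decentralized optimization, multi-consensus, exponential graph, polynomial acceleration.

## 1 Introduction

Many decentralized optimization methods imitate a centralized one by replacing each exact average with several rounds of communication between neighbors. Their communication cost is then the number of iterations times the cost of this multi-consensus step.

The PMGT-VR framework of Ye, Xiong and Zhang [1] is an example. With $n$ samples per agent and condition number $\kappa$, its analysis asks each multi-consensus step to shrink disagreement by a factor $\rho$ of order $1/(n+\kappa)$. The step is carried out by FastMix, a momentum scheme whose cost scales as the inverse square root of the spectral gap.

Remark 2 of [1] applies this to the *exp2-ring*, in which every agent sends to the agents $1,2,4,\ldots$ places ahead. The gap is of order $1/\log m$. The remark therefore arrives at $O(\sqrt{\log m}\log\frac1\rho)$ rounds, or $O(\log^{3/2}m\,\log\frac1\rho)$ messages per agent. However, the square-root law is a theorem about real spectra, and the eigenvalues of this ring are complex. This raises our question: *how far can multi-consensus on the exp2-ring be accelerated, at a given accuracy?*

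### 1.1 Contributions

1. We show that FastMix diverges on every sufficiently large exp2-ring.
2. We find the optimal exponent of $\log m$ among all schemes that communicate through the gossip matrix. It is
$$
\gamma=\frac{\pi}{2(\pi-\alpha)}=0.6257\ldots,\qquad \alpha=\Big|\arg\sum_{k\ge1}\big(1-e^{2\pi i/2^k}\big)\Big|=0.6311\ldots \tag{1}
$$
3. We show that the cost of these schemes is nearly linear in $\log\frac1\rho$.
4. We give a protocol, SieveMix, that sends one vector per link per round and pays only $\sqrt{\log(1/\rho)}$ for accuracy. A matching lower bound holds for all deterministic protocols.

### 1.2 Related work

Momentum and Chebyshev acceleration of symmetric gossip are standard [2], [3]. The exp2-ring is also called the static exponential graph [4]. Ying et al. [5] analyzed its spectral gap. They also proved that using its links one at a time gives the exact average in $\log_2m$ rounds when $m$ is a power of two. Exact averaging for general $m$ appears in [6], and other topologies with constant gap appear in [7]. We know of no published $o(\log m)$ bound for averaging on the directed exp2-ring, and no analysis of polynomial acceleration on it.

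Faber polynomials are a classical way to accelerate iterations with complex spectra [10], [11], and the effect of corners on polynomial growth goes back to Szegő [12]. The angle $\alpha$ belongs to a corner of the set of barycenters of doubling-invariant measures, studied by Bousch [8] and Jenkinson [9]. Our Lemma 1 is a special case of that theory, and we prove it directly by its subaction method. The new point is that the finite spectrum fills this corner densely enough, for every $m$, to force a lower bound. The passage from a discrete set to a continuum follows the pattern of [13].

The square-root dependence on accuracy is modeled on the approximate degree of the OR function [14], [15], which corresponds to gossip on the undirected hypercube. From those works we borrow the idea of treating small and large weights with separate factors. Raising precision gradually, to avoid a logarithmic loss, is inspired by [16].

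### 1.3 Paper organization

Section 2 defines the problem and Section 3 describes the algorithms. Section 4 states the results, Section 5 derives them from a series of lemmas, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Let $m\ge3$ and $\tau=\lceil\log_2m\rceil$. The agents are the elements of $\mathbb Z_m$. For $0\le k<\tau$, *link $k$* carries messages from each agent $i$ to agent $i+2^k$. With the shift $(S\mathbf x)_i=\mathbf x_{i-1}$, the gossip matrix is
$$
W=\frac1{\tau+1}\Big(I+\sum_{k=0}^{\tau-1}S^{2^k}\Big).
$$
Agent $i$ holds row $i$ of $\mathbf x\in\mathbb R^{m\times d}$. Let $\Pi=\frac1m\mathbf 1\mathbf 1^\top$ and $0<\rho\le\frac12$. A map $\mathbb T$ is a *$\rho$-consensus step* if, for all $\mathbf x$,
$$
\Pi\,\mathbb T(\mathbf x)=\Pi\mathbf x,\qquad \|\mathbb T(\mathbf x)-\Pi\mathbf x\|_F\le\rho\,\|\mathbf x-\Pi\mathbf x\|_F. \tag{2}
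$$
These are the two properties of FastMix that [1] uses. We study two complexities.

- $K_W(m,\rho)$ is the least degree of a real polynomial $P$ for which $P(W)$ satisfies (2). This covers every linear scheme that communicates by multiplying by $W$ and uses scalar coefficients common to all agents. Any amount of memory and any time-varying momentum are allowed.
- $K_*(m,\rho)$ is the least number of synchronous rounds in which a deterministic protocol achieves (2). Messages and local computations are unrestricted.

### 2.2 Notation

Put $s=\lceil\log_2\frac1\rho\rceil$ and $e(x)=\exp(2\pi ix)$. Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *frequency* is a multiple of $1/m$, taken modulo 1. The *symbol* $\widehat M(\xi)$ of a real polynomial $M$ in $S$ is obtained by substituting $e(\xi)$ for $S$. Since $S$ is unitary, $M$ satisfies (2) exactly when $\widehat M(0)=1$ and $|\widehat M(\xi)|\le\rho$ at all nonzero frequencies. Define
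$$
\Phi(x)=\sum_{k=0}^{\tau-1}\big(1-e(2^kx)\big),\qquad \Lambda_m=\{\Phi(j/m):0<j<m\},
$$
and, for integers $u$,
$$
\varphi(u)=\sum_{k\ge1}\big(1-e(u2^{-k})\big).
$$
Then $\varphi(1)\approx3.395-2.481i$ and $\alpha=|\arg\varphi(1)|$.

Since $\widehat W=1-\Phi/(\tau+1)$, the number $K_W(m,\rho)$ is the least degree of a real polynomial $Q$ with $Q(0)=1$ and $|Q|\le\rho$ on $\Lambda_m$. As $2^\tau\le2m$, we have
$$
|\Phi(x)-\Phi(y)|\le4\pi m|x-y|. \tag{3}
$$

### 2.3 Preliminaries

Let $E\subset\mathbb C$ be compact and convex, with nonempty interior. Let $\Psi$ map its exterior conformally onto $\{|z|>1\}$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. The Green function $g_E=\log|\Psi|$ is positive and harmonic outside $E$, and it increases when $E$ shrinks.

**Bernstein–Walsh inequality.** If $\deg Q\le K$, then outside $E$
$$
|Q(\zeta)|\le \exp(Kg_E(\zeta))\max_E|Q|. \tag{4}
$$

**Faber polynomials.** The polynomial part $p_K$ of $\Psi^K$ has degree $K$. For convex $E$, it satisfies $|p_K-\Psi^K|\le1$ on $\partial E$ and outside $E$ [11]. Hence, if $0\notin E$ and $K\ge1$,
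$$
\max_E\Big|\frac{p_K}{p_K(0)}\Big|\le\frac{2}{\exp(Kg_E(0))-1}. \tag{5}
$$

## 3 Algorithm Development

### 3.1 Schemes built on the gossip matrix

**FastMix.** The routine of [1] starts from $\mathbf x^{-1}=\mathbf x^0$ and iterates
$$
\mathbf x^{k+1}=(1+\eta_w)W\mathbf x^k-\eta_w\mathbf x^{k-1},\qquad \eta_w=\frac{1-\sqrt{1-\lambda^2}}{1+\sqrt{1-\lambda^2}},\quad\lambda=\|W-\Pi\|_2 .
$$

**Proposition 1.** *For all sufficiently large $m$, the iterates of FastMix are unbounded for some input.*

The proof is in Appendix A.

**Faber mixing.** With the constant $a_0$ of Lemma 1 below, let
$$
\Omega=\{\zeta:\ 1\le\operatorname{Re}\zeta\le2\tau,\ |\operatorname{Im}\zeta|\le(\operatorname{Re}\zeta+a_0)\tan\alpha\}.
$$
Faber mixing applies $p_K\big((\tau+1)(I-W)\big)/p_K(0)$, where $p_K$ is the Faber polynomial of $\Omega$. Its coefficients are real because $\Omega$ is symmetric about the real axis.

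### 3.2 SieveMix

SieveMix has four ingredients. The absolute constants $\theta_0\in(0,1)$ and $C_1\ge1$ are those of Lemma 6.

**Window averages.** For $0\le k<l\le\tau$ and an integer $b\ge1$, define
$$
A_{k,l}=\prod_{j=k}^{l-1}\frac{I+S^{2^j}}2,\qquad Y_b=\frac1b\sum_{l=1}^{\tau}\big(I-A_{\max(l-b,0),\,l}\big).
$$
Applying $Y_b$ takes $b$ rounds. In round $r$, the product ending at $l$ uses link $l-r$, provided $l\ge r$. No two products use the same link at once. The purpose of $Y_b$ is that its symbol is nearly real when $b$ is large.

**A filter.** Put $J=\lceil16\sqrt{1+\tau/s}\,\rceil$ and
$$
\nu(t)=t+\frac{t^{3/2}}{\sqrt J},\qquad t_j=\nu^{-1}(j),\qquad\theta(t)=\theta_0\Big(\frac tJ\Big)^{2/3},\qquad\beta(t)=\frac{12}{\theta(t)}.
$$
We have $\nu(J)=2J$, and $j/2\le t_j\le j$ for $j\le2J$. Define
$$
F=\prod_{j=4}^{2J-1}\Big(I-\frac{Y_{\lceil\beta(t_j)\rceil}}{s\,(t_j^2-1)}\Big).
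$$
Applying $F$ takes $\sum_j\lceil\beta(t_j)\rceil\le C\sum_{j<2J}(J/j)^{2/3}=O(J)$ rounds.

**A sieve.** Let $D=\lceil\beta(1)\rceil=O(J^{2/3})$. Split the links into consecutive blocks of length $D$, the last possibly shorter. For the $i$-th block $[k,l)$, put $Z_i=I-A_{k,l}$. Then $A_{0,\tau}=\prod_i(I-Z_i)$, and we truncate the expansion of this product:
$$
B_q=\sum_{j=0}^{q-1}(-1)^j\sum_{i_1<\dots<i_j}Z_{i_1}\cdots Z_{i_j}.
$$
To apply it, compute $\mathbf x_{1,i}=Z_i\mathbf x$ and $\mathbf x_{j,i}=Z_i\sum_{i'<i}\mathbf x_{j-1,i'}$. The $j$-th inner sum, applied to $\mathbf x$, equals $\sum_i\mathbf x_{j,i}$. Different blocks use different links, so $qD$ rounds suffice.

**A coarse average.** For $1\le k\le\tau$, let $h=2^{\tau-k}$, $a=\lfloor m/h\rfloor$, and
$$
G_k=\frac1a\sum_{j=0}^{a-1}S^{jh}.
$$
Applying $G_k$ takes at most $2k$ rounds. Start from $U_0=I$ and $V_0=0$, and for $0\le j<k$ set $U_{j+1}=U_j+S^{2^jh}U_j$. Set $V_{j+1}=U_j+S^{2^jh}V_j$ if bit $j$ of $a$ is 1, and $V_{j+1}=V_j$ otherwise. Then $aG_k=V_k$ if $a<2^k$, and $aG_k=U_k$ if $a=2^k$. Note that $G_\tau=\Pi$.

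> **Algorithm 1 (SieveMix).**
> 1. Set $q=\lceil200C_1\rceil s$ and $k=q\lceil\log_2(4C_1)\rceil+2$.
> 2. If $k\ge\tau$, output $G_\tau\mathbf x$.
> 3. Otherwise, output $G_kB_qF^q\mathbf x$.

## 4 Main Results

### 4.1 Main Results

**Theorem 1.** *Let $\gamma$ be given by (1). For all $m\ge3$ and $0<\rho\le\frac12$, Faber mixing gives*
$$
K_W(m,\rho)\le C\,\tau^{\gamma}s .
$$
*If $s\le\exp(\tau^{1/4})$, then*
$$
K_W(m,\rho)\ge c\,\frac{\tau^{\gamma}s}{\log^3(2+s)}.
$$
*In particular, $K_W(m,\rho)=\Theta((\log m)^\gamma)$ for each fixed $\rho$.*

**Theorem 2.** *For all $m\ge3$ and $0<\rho\le\frac12$,*
$$
K_*(m,\rho)=\Theta\big(\min\{\tau,\sqrt{\tau s}\}\big).
$$
*SieveMix attains this bound with one vector per link per round. The lower bound holds even if every link is bidirectional.*

**Remark 1.** One multiplication by $W$ costs each agent $\tau$ messages. For fixed $n$ and $\kappa$, the exponent $3/2$ in Remark 2 of [1] must therefore become $1+\gamma=1.6257\ldots$, even with the best polynomial in place of FastMix.

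**Remark 2.** Theorem 1 of [1] gives $O((n+\kappa)\log\frac1\epsilon)$ iterations when $\rho\le\frac1{41}\min\{\frac1{24\kappa},\frac1{4n}\}$. It requires convex components, as noted in [17]. Substituting SieveMix into that analysis gives
$$
O\Big((n+\kappa)\sqrt{\log m\cdot\log(n+\kappa)}\,\log\tfrac1\epsilon\Big)
$$
rounds. This is smaller than the estimate of [1] by a factor $\sqrt{\log(n+\kappa)}$.

### 4.2 Comparison to existing algorithms

| Method | Communication primitive | Rounds to achieve (2) |
|---|---|---|
| Plain gossip [5] | $W$ | $O(\tau s)$ |
| FastMix [1] | $W$ | diverges for large $m$ |
| Faber mixing | $W$ | $O(\tau^{\gamma}s)$ |
| Exact averaging, as in [5] | individual links | $O(\tau)$ |
| Chebyshev mixing [3] | $(W+W^\top)/2$, needs reverse links | $O(\sqrt\tau\,s)$ |
| SieveMix | individual links | $O(\min\{\tau,\sqrt{\tau s}\})$ |

For $1\ll s\ll\tau$, the bound for SieveMix is of smaller order than all the others, including the one that uses reverse links. At $s\approx\sqrt\tau$, for example, the earlier bounds are $O(\tau)$ or worse, while the optimum is $\Theta(\tau^{3/4})$.

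The comparison concerns rounds; exact averaging sends fewer messages in total. SieveMix stores $O(\tau)$ vectors per agent and has large constants, so we make no claim about its practical speed. Our lower bounds concern the step (2), not optimization methods that avoid this step or need less accuracy.

## 5 Convergence Analysis

### 5.1 Convergence analysis: A sketch

An isolated 1 in the binary expansion of $\xi$ adds about $\varphi(1)$ to $\Phi(\xi)$, and an isolated 0 adds about $\overline{\varphi(1)}$. Combining the two fills a sector of half-angle $\alpha$, and no other pattern leaves this sector by more than a constant. Near the tip of such a sector, of size $\tau$, the Green function at unit distance is of order $\tau^{-\gamma}$. This gives the exponent. Adjusting the gaps between pairs of 1s then produces more well-separated eigenvalues than a polynomial has zeros nearby, which gives the dependence on $\rho$.

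For SieveMix, let $N$ be roughly the number of blocks whose links act nontrivially on $\xi$. The sieve has error at most $(C(s+N)/q)^q$, while $F^q$ contributes $(Cs/(s+N))^q$. The product is $(Cs/q)^q$, whatever $N$ is.

### 5.2 The spectrum of the gossip matrix

**Lemma 1.** *There is an absolute constant $a_0>0$ such that $\Lambda_m\subset\Omega$ for all $m$.*

For the reverse direction we use the lens
$$
E_R=\{\zeta:\ |\arg\zeta|+|\arg(R-\zeta)|\le\alpha\}\cup\{0,R\}.
$$
It is an intersection of two discs, has diameter $R$, and has half-angle $\alpha$ at both tips.

**Lemma 2.** *There are absolute constants $c_1,C_2>0$ such that the following holds for large $m$. Let $\zeta\in E_{c_1\tau}$, and let $p$ be an integer with $1\le p\le c_1\tau^{1/3}$. Then the disc of radius $C_2p^2$ about $\zeta$ contains $2^p$ points of $\Lambda_m$ with mutual distances at least $c_18^{-p}$.*

We also need two standard estimates from function theory.

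**Lemma 3.** *Outside $E_R$, we have $g_{E_R}(\zeta)\le C(\operatorname{dist}(\zeta,E_R)/R)^\gamma$. Moreover, $g_\Omega(0)\ge c\tau^{-\gamma}$.*

**Lemma 4.** *Let $f$ be a polynomial with $f(0)=1$ and $\log|f|\le M$ on $|z|\le3$. Then $f$ has at most $3M$ zeros in $|z|<2$. If $|z|\le1$ and $z$ is at distance at least $\delta\in(0,1]$ from these zeros, then*
$$
\log|f(z)|\ge-2M-3M\log(3/\delta).
$$

### 5.3 Proof of Theorem 1

The upper bound follows from (5), Lemma 1 and Lemma 3.

For the lower bound we may assume that $m$ is large, since otherwise $s$ is bounded and $K_W\ge1$. Let $Q$ have degree $K$, with $Q(0)=1$ and $|Q|\le\rho$ on $\Lambda_m$. Put $L=K\tau^{-\gamma}$. Let the maximum $H\ge1$ of $|Q|$ on $E_{c_1\tau}$ be attained at $\zeta_0$. By (4) and Lemma 3,
$$
|Q(\zeta)|\le H\exp(CLr^\gamma)\qquad\text{whenever }|\zeta-\zeta_0|\le r. \tag{6}
$$

We first show that $L\ge c$. If $L$ is small enough, (6) gives $|Q|\le2H$ on the disc of radius $10C_2$ about $\zeta_0$. By the Schwarz lemma, $|Q-Q(\zeta_0)|\le0.3H$ on the concentric disc of radius $C_2$. That disc meets $\Lambda_m$, by Lemma 2 with $p=1$. Thus $\rho\ge0.7$, a contradiction.

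If $L\ge s$, we are done, so assume $L<s$. For an integer $p\ge1$, consider
$$
f(z)=Q(\zeta_0+C_2p^2z)/Q(\zeta_0).
$$
By (6), Lemma 4 applies with $M=C_3(1+L)p^2$, for an absolute constant $C_3$. Choose the least $p$ with $2^p>3M$. Then $p=O(\log(2+s))=O(\tau^{1/4})$, so Lemma 2 applies.

In the variable $z$, Lemma 2 gives $2^p$ points of the unit disc with mutual distances at least $2\delta$, where $\delta=c_18^{-p}/(2C_2p^2)$. The open discs of radius $\delta$ about them are disjoint, and they outnumber the zeros of $f$ in $|z|<2$. One of these discs therefore contains no zero. At its center $|f|\le\rho/H\le\rho$, so Lemma 4 gives
$$
\log\tfrac1\rho\le2M+3M\log(3/\delta)\le C(1+L)p^3 .
$$
Since $L\ge c$, we conclude that $L\ge c\,s/\log^3(2+s)$. ∎

### 5.4 The filter and the sieve

Fix a nonzero frequency $\xi$, at which all symbols below are evaluated. Call an integer $f\ge0$ *active* if $\langle2^f\xi\rangle\ge\frac14$. For an active $f<\tau$, let $g_f$ be the distance from $f$ to the next active integer or to $\tau$, whichever comes first. For real $\beta\ge1$, define
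$$
N_\beta=\sum_{\text{active }f<\tau}\min\{g_f/\beta,\,1\}.
$$
This is continuous and nonincreasing in $\beta$, and at most $\tau$. The product $\beta N_\beta$ is nondecreasing.

**Lemma 5.** *For $\beta\ge1$, we have $|\widehat Y_{\lceil\beta\rceil}-N_\beta|\le12(N_\beta+1)/\beta$. Also, $\sum_i|\widehat Z_i|\le12N_D+16$.*

**Lemma 6.** *There are absolute constants $\theta_0\in(0,1)$ and $C_1\ge1$ for which $|\widehat F|\le C_1s/(s+N_D)$.*

**Lemma 7.** *With $w=\sum_i|\widehat Z_i|$, we have $|\widehat G_k\widehat B_q|\le\pi2^{-k}+(3w/q)^q$.*

The lower bound rests on the following isoperimetric statement.

**Lemma 8.** *For large $m$, there is an integer $N\ge c\tau$ with the following property. For every $v\in[16,N]$, there are sets $U,V\subset\mathbb Z_m$, each of size greater than $2^{-v}m$, whose distance in the undirected exp2-ring is at least $\sqrt{vN}/(8\pi)$.*

### 5.5 Proof of Theorem 2

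*Upper bound.* If $k\ge\tau$, Algorithm 1 averages exactly in $2\tau$ rounds. In this case $\tau=O(s)$, so the bound holds.

Otherwise $s\le\tau$, and the algorithm takes $O(qJ+qD+k)=O(\sqrt{\tau s})$ rounds. Its symbol at $0$ is 1. At a nonzero frequency, Lemma 5 gives $w\le16(s+N_D)$. By Lemmas 6 and 7,
$$
|\widehat G_k\widehat B_q\widehat F^q|\le\pi2^{-k}C_1^q+\Big(\frac{48(s+N_D)}q\cdot\frac{C_1s}{s+N_D}\Big)^q\le2\cdot4^{-q}\le\rho .
$$

*Lower bound.* We may again assume that $m$ is large. Suppose that a protocol achieves (2) in $K$ rounds. Since $\rho\le2^{-s/2}$, repeating it 32 times achieves accuracy $2^{-16s}$. Take $U,V$ from Lemma 8 with $v=\min\{16s,N\}$, and suppose that their distance exceeds $32K$.

Give the agents of $U$ a common unit vector, and give all other agents zero. The agents of $V$ cannot distinguish this input from the zero input, so by (2) they output zero. The final error is then at least $\sqrt{|V|}\,|U|/m$, while the initial error is at most $\sqrt{|U|}$. The ratio exceeds $2^{-v}\ge2^{-16s}$, a contradiction. Hence
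$$
32K\ge\frac{\sqrt{vN}}{8\pi}\ge c\min\{\sqrt{\tau s},\tau\}. \qquad\blacksquare
$$

## 6 Conclusion

The spectral gap does not determine the cost of multi-consensus on the exp2-ring. For schemes that use the gossip matrix, a corner of the complex spectrum sets the exponent at $0.6257\ldots$, and the cost is nearly linear in $\log\frac1\rho$. With separate control of the links, the optimal error after $K$ rounds is $\exp(-\Theta(K^2/\tau))$ for $C\sqrt\tau\le K\le c\tau$. We have not closed the factor $\log^3(2+s)$ between the two bounds of Theorem 1.

## Appendix A: Proofs of Proposition 1 and Lemmas 1–4

**Proof of Proposition 1.** By (3), $\lambda\ge|\widehat W(1/m)|\ge1-4\pi/(\tau+1)$, so $\lambda\to1$. Let $\xi$ be a frequency nearest to $1/7$. We have $e(\frac17)+e(\frac27)+e(\frac47)=(-1+i\sqrt7)/2$, so (3) gives $\operatorname{Im}\widehat W(\xi)\to\sqrt7/6$.

Let $z_1,z_2$ be the roots of $z^2-(1+\eta_w)\widehat W(\xi)z+\eta_w$. Their product is $\eta_w>0$, so their arguments are opposite. If both lay in the closed unit disc, then $|\operatorname{Im}(z_1+z_2)|\le1-\eta_w$, and hence
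$$
|\operatorname{Im}\widehat W(\xi)|\le\frac{1-\eta_w}{1+\eta_w}=\sqrt{1-\lambda^2}.
$$
This fails for large $m$, so we may assume $|z_1|>1>|z_2|$. The symbol $a_k$ of the $k$-th iterate satisfies $a_k-z_2a_{k-1}=z_1^k(1-z_2)$, which is unbounded. ∎

**Proof of Lemma 1.** Clearly $\operatorname{Re}\Phi\le2\tau$. A nonzero frequency has $\langle\xi\rangle\ge2^{-\tau}$, and $\langle2x\rangle=2\langle x\rangle$ whenever $\langle x\rangle<\frac14$. Thus $\langle2^k\xi\rangle\ge\frac14$ for some $k<\tau$, which gives $\operatorname{Re}\Phi(\xi)\ge1$.

For the sector condition, put
$$
\psi(x)=\sin(2\pi x+\alpha)-\sin\alpha,\qquad u(x)=\sum_{k\ge1}\psi(x2^{-k}).
$$
Then $u(2x)=u(x)+\psi(x)$. The definition of $\alpha$ gives $u(1)=0$, and so $u(0)=u(1)=u(2)=0$.

We claim that $u(y)\ge u(y+1)$ for $y\in[0,1]$. The difference equals $\sum_{k\ge1}d_k(y)$, where
$$
d_k(y)=-2\sin(\pi2^{-k})\cos\big(\pi2^{-k}(2y+1)+\alpha\big).
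$$
The sum vanishes at $y=0$ and $y=1$. We may therefore replace each $d_k$ by $\tilde d_k$, its difference from its linear interpolant at these two points.

Use the elementary bounds $\sin\pi y\ge\pi y(1-y)$ and $|\cos\pi y-1+2y|\le2y(1-y)$. Since $0<\alpha<0.64$,
$$
\begin{aligned}
\tilde d_1(y)&=2\cos\alpha\sin\pi y+2\sin\alpha\,(\cos\pi y-1+2y)\\
&\ge(2\pi\cos\alpha-4\sin\alpha)\,y(1-y)\ge2.6\,y(1-y).
\end{aligned}
$$
For $k\ge2$ we have $|d_k''|\le8\pi^38^{-k}$, so $|\tilde d_k(y)|\le4\pi^38^{-k}y(1-y)$. These coefficients sum to $\pi^3/14<2.3$, which proves the claim.

Let $U$ be the 1-periodic function equal to $u$ on $[0,1]$. For $x\in[0,\frac12]$, we have $U(2x)=U(x)+\psi(x)$. For $x\in[\frac12,1]$, the claim gives $U(2x)=u(2x-1)\ge u(2x)=U(x)+\psi(x)$. Telescoping,
$$
-\cos\alpha\operatorname{Im}\Phi(\xi)-\sin\alpha\operatorname{Re}\Phi(\xi)=\sum_{k<\tau}\psi(2^k\xi)\le2\max|U| .
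$$
Applying this to $\xi$ and to $-\xi$ proves the lemma. ∎

**Proof of Lemma 2.**

*Step 1: there is a frequency $\xi_0\in(0,2^{1-\tau/2}]$ with $|\Phi(\xi_0)-\zeta|\le C$.*

Let $R=c_1\tau$ and $r=|\zeta|\le R$. If $r\le1$, take $\xi_0=1/m$ and use (3). Suppose now that $r>1$. We have
$$
|\arg\zeta|\le\alpha-\sin(\alpha/2)\,r/R. \tag{7}
$$
This is clear if $|\arg\zeta|\le\alpha/2$. Otherwise it follows from $|\arg(R-\zeta)|\ge|\operatorname{Im}\zeta|/R$.

Put $\ell=\lfloor\tau/r\rfloor$ and
$$
\zeta_\ell=\sum_{k=0}^{\ell-1}\Big(1-e\Big(\frac{2^k}{2^\ell-1}\Big)\Big).
$$
Termwise comparison gives $|\zeta_\ell-\varphi(1)|\le4\pi2^{-\ell}\le4\pi r/\tau$. For small $c_1$, it follows that $\operatorname{Re}\zeta_\ell\ge3$ and, by (7), that $|\arg\zeta_\ell|\ge|\arg\zeta|$. Hence $\zeta=a\zeta_\ell+b\overline{\zeta_\ell}$ with $a,b\ge0$ and $(a+b)\ell\le r\ell/3\le\tau/3$.

Let $x\in[0,1)$ have a binary expansion made of four consecutive stretches:

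- $\lceil\tau/2\rceil$ zeros;
- $\lfloor a\rfloor$ copies of the word $0^{\ell-1}1$;
- $\lfloor b\rfloor$ copies of the word $1^{\ell-1}0$;
- zeros forever.

If $y$ and $y'$ share their first $j$ binary digits, then $\sum_{k<j}|e(2^ky)-e(2^ky')|\le2\pi$. Compare the four stretches with the periodic points $0$, $\frac1{2^\ell-1}$, $1-\frac1{2^\ell-1}$ and $0$, respectively. This gives
$$
\Phi(x)=\lfloor a\rfloor\zeta_\ell+\lfloor b\rfloor\overline{\zeta_\ell}+O(1)=\zeta+O(1).
$$
By (3), the frequency $\xi_0=(\lfloor mx\rfloor+1)/m$ has the required properties.

*Step 2: small adjustments.*

We use the identity
$$
1-e(x+y)=(1-e(x))+(1-e(y))-(1-e(x))(1-e(y)).
$$
Its first consequence is
$$
|\Phi(x+y)-\Phi(x)-\Phi(y)|\le4\pi2^l|y|\qquad\text{for }x\in2^{-l}\mathbb Z. \tag{8}
$$
Its second consequence is
$$
\varphi(2^\ell+1)=2\varphi(1)-\sum_{j\ge1}\big(1-e(2^{-j})\big)\big(1-e(2^{-j-\ell})\big).
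$$
So $\varphi(2^\ell+1)$ is bounded in $\ell$, and
$$
\operatorname{Re}\varphi(2^\ell+1)=2\operatorname{Re}\varphi(1)+3a_12^{-\ell}+O(4^{-\ell}),
$$
where $3a_1=2\pi\sum_{j\ge1}2^{-j}\sin(2\pi2^{-j})>0$. Hence there is an absolute $\ell_0$ such that, for $\ell\ge\ell_0$,
$$
\Delta_\ell:=\operatorname{Re}\varphi(2^\ell+1)-\operatorname{Re}\varphi(2^{\ell+1}+1)\in[a_12^{-\ell},\,2a_12^{-\ell}].
$$

*Step 3: making the adjustments compatible with $m$.*

Let $g=C_4p$, where $C_4$ is a large absolute integer. For small $c_1$, we have $2pg^2+g\le\tau/2-1$. Split the $pg$ positions $2g,4g,\ldots,2pg^2$ into $p$ groups of size $g$.

In group $i$, consider the $2^g$ subset sums of the numbers $m2^{-l}$, where $l$ runs over the positions of the group. Two of these sums lie within $2^{-g}$ of each other modulo 1. Subtracting, we obtain
$$
v_i=\sum_l\varepsilon_l2^{-l},\qquad\varepsilon_l\in\{0,\pm1\},\qquad\langle mv_i\rangle\le2^{-g},
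$$
with $n_i$ nonzero terms, where $1\le n_i\le g$.

Put $\ell_i=\ell_0+3i+\lfloor\log_2n_i\rfloor$, and choose $u_i\in\{2^{\ell_i}+1,\ 2^{\ell_i+1}+1\}$ for each $i$. There are $2^p$ choices in all, and $u_i\le2^{g/2}$ when $C_4$ is large. For each choice, the number $y=\xi_0+\sum_iu_iv_i$ lies within $p2^{-g/2}/m$ of a frequency $\xi$.

Remove the terms $\pm u_i2^{-l}$ from $y$ in increasing order of $l$. After the term at position $l$ is removed, the remainder has modulus at most $2^{1-l-g}$, so (8) applies with error $O(2^{-g})$. Also $\Phi(\pm u_i2^{-l})=\varphi(\pm u_i)+O(2^{-g})$. Together with (3), this gives
$$
\Phi(\xi)=\Phi(\xi_0)+\sum_{i=1}^p\ \sum_{l\text{ in group }i}\varphi(\varepsilon_lu_i)+O(pg2^{-g/2}).
$$
There are at most $pg$ bounded terms, so $|\Phi(\xi)-\zeta|\le C_2p^2$.

The double sum has real part $\sum_in_i\operatorname{Re}\varphi(u_i)\ge0$. Switching $u_i$ changes it by $n_i\Delta_{\ell_i}$, which lies in $[a_28^{-i},4a_28^{-i}]$ with $a_2=a_12^{-\ell_0}$. If two choices first differ at index $i$, their real parts therefore differ by at least
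$$
a_28^{-i}-4a_2\sum_{j>i}8^{-j}\ge\tfrac37a_28^{-p}.
$$
For large $C_4$, the error term is below $\min\{\frac12,\frac17a_28^{-p}\}$. So the $2^p$ values $\Phi(\xi)$ are separated as claimed. Their real parts are at least $\frac12$, so each $\xi$ is nonzero. ∎

**Proof of Lemma 3.** For the first claim, scale to $R=1$. The map $z=\zeta/(\zeta-1)$ sends the exterior of $E_1$ onto the sector $|\arg z|<\pi-\alpha$. Then $\omega=z^\gamma$ sends it onto the right half-plane, with $\infty\mapsto1$. Thus
$$
g_{E_1}(\zeta)=\log\Big|\frac{1+\omega}{1-\omega}\Big|\le\frac{2\operatorname{Re}\omega}{|1-\omega|^2}.
$$
Let $\delta=\operatorname{dist}(\zeta,E_1)$. By symmetry we may assume $\operatorname{Re}\zeta\le\frac12$, and then the nearest point of $E_1$ also has real part at most $\frac12$. Hence $z$ lies within $4\delta$ of the complement of the sector.

Put $\chi=\pi-\alpha-|\arg z|$. The distance from $z$ to that complement is $|z|\sin\chi$ if $\chi\le\pi/2$, and $|z|$ otherwise. In both cases $\operatorname{Re}\omega=|z|^\gamma\sin(\gamma\chi)\le(4\delta)^\gamma$. If $(4\delta)^\gamma\le\frac12$, we obtain $g_{E_1}\le8(4\delta)^\gamma$. For larger $\delta$, the bound $g_{E_1}\le C+\log(1+\delta)$ suffices.

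For the second claim, let $T_0$ be the triangle with vertices $0$ and $1\pm i\tan\alpha$. Near $0$, the map $\zeta\mapsto(-\zeta)^\gamma$ sends its exterior onto a half-disc. There the Green function becomes a positive harmonic function that vanishes on the diameter. Hopf's lemma gives $g_{T_0}(-\varepsilon)\ge c\varepsilon^\gamma$ for $0<\varepsilon\le1$.

The triangle $-a_0+(2\tau+a_0)T_0$ contains $\Omega$, so $g_\Omega(-a_0-1)\ge c\tau^{-\gamma}$. Harnack's inequality in the half-plane $\operatorname{Re}\zeta<1$ gives $g_\Omega(0)\ge g_\Omega(-a_0-1)/(a_0+2)$. ∎

**Proof of Lemma 4.** By Jensen's formula, there are at most $M/\log\frac32\le3M$ zeros $a$ in $|z|<2$. Write
$$
f(z)=f_0(z)\prod_a\frac{2(z-a)}{4-\bar az}.
$$
In $|z|<2$, the function $f_0$ has no zeros, $\log|f_0|\le M$, and $|f_0(0)|\ge1$. Harnack's inequality for $M-\log|f_0|$ gives $\log|f_0|\ge-2M$ on $|z|\le1$. At the given point, each factor of the product has modulus at least $\delta/3$. ∎

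## Appendix B: Proofs of Lemmas 5–8

**Proof of Lemma 5.** For a window $[k,l)$, let $f$ be the first active integer with $f\ge k$. If there is none, then $\langle2^k\xi\rangle=0$ and $\widehat A_{k,l}=1$; such windows contribute nothing below. Otherwise $\frac14\le2^{f-k}\langle2^k\xi\rangle\le\frac12$.

The symbol $\widehat A_{k,l}$ is the mean of $e(j2^k\xi)$ over $0\le j<2^{l-k}$. Consequently
$$
|\widehat A_{k,l}|\le\frac{2^{k-l}}{2\langle2^k\xi\rangle},\qquad|1-\widehat A_{k,l}|\le\pi2^{l-k}\langle2^k\xi\rangle .
$$
Use the first bound when $f<l$ and the second when $f\ge l$. This gives
$$
\big|1-\widehat A_{k,l}-\mathbb 1[f<l]\big|\le2\cdot2^{-|l-f|}. \tag{9}
$$

Let $b=\lceil\beta\rceil$. Grouping the windows of $Y_b$ by their last active integer shows that exactly $\sum_f\min\{g_f,b\}=bN_b$ of them contain one.

To sum the errors in (9), group the windows by the integer $f$ appearing in (9). Each group has $\sum_l2^{-|l-f|}\le3$. Suppose that $f<\tau$ has an active predecessor $f'$ with $g=f-f'\le b$. Then every window in the group has $l-b>f'$, so the sum is at most $2^{g-b}\le g/b$.

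Thus each active $f<\tau$ other than the first contributes at most $3\min\{g_{f'}/b,1\}$. At most two other groups occur: those of the first active integer and of the first active integer $\ge\tau$. Hence
$$
|\widehat Y_b-N_b|\le6(N_b+2)/b.
$$
The monotonicity properties of $N_\beta$ give $0\le N_\beta-N_b\le N_\beta/\beta$, and the first claim follows.

For the second claim, suppose that $a$ blocks contain an active integer. Each of them has $|\widehat Z_i|\le2$. Group the other blocks by the next active integer. There are at most $a+1$ groups, and by (9) each contributes at most 4. So $\sum_i|\widehat Z_i|\le6a+4$.

Now discard the last two blocks, and choose an active integer from every second remaining block that has one. This gives at least $(a-2)/2$ integers, more than $D$ apart. Each lies in $D$ windows of $Y_D$, and no window contains two of them. Hence $N_D\ge(a-2)/2$, which proves the second claim. ∎

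The proof of Lemma 6 uses an auxiliary estimate.

**Lemma 9.** *If $\theta_0$ is a sufficiently small absolute constant, then for $1\le u\le J/16$,*
$$
\prod_{j=4}^{2J-1}\Big(\Big|1-\frac{u^2}{t_j^2}\Big|+\theta(t_j)\frac{u^2}{t_j^2}\Big)\le\frac C{u^2}.
$$

*Proof.* Suppose first that $u<6$. The factors with $t_j\ge u$ are at most 1. There are at most eight others, each at most 18. So we may assume $u\ge6$.

Put $H(t)=\log\big(|1-u^2/t^2|+\theta(t)u^2/t^2\big)$. We first show that
$$
\int_0^JH\,d\nu\le0. \tag{10}
$$
Let $X=u^{3/2}/\sqrt J$. We use the classical formula
$$
\int_0^\infty\log|1-u^2/t^2|\,d(t^p)=\pi u^p\cot(\pi p/2),\qquad0<p<2.
$$
With $p=1$ and $p=\frac32$, it gives $\int_0^\infty\log|1-u^2/t^2|\,d\nu=-\pi X$. Cutting this integral off at $J$ increases it by at most
$$
2u^2\int_J^\infty t^{-2}\,d\nu=8u^2/J\le2X .
$$
The remaining part of $H$ is $\log\big(1+\theta(t)u^2/|t^2-u^2|\big)$. Use $\log(1+y)\le\frac54y^{4/5}$, the bound $\nu'\le\frac52$ on $[0,J]$, and the substitution $t=uv$. The integral of this part is at most
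$$
\tfrac{25}8\,\theta_0^{4/5}\,u\Big(\frac uJ\Big)^{8/15}\int_0^\infty\frac{v^{8/15}\,dv}{|v^2-1|^{4/5}}\le C\theta_0^{4/5}X .
$$
The last integral converges, since its integrand decays like $v^{-16/15}$. Choose $\theta_0$ so that the right-hand side is at most $X$. Then (10) follows from $\pi>3$.

Next we compare the sum with the integral. The function $H$ decreases on $(0,u]$ and increases on $[u,J]$. Put $\tilde H=H\circ\nu^{-1}$ and $j_0=\lfloor\nu(u)\rfloor$, so that $6\le j_0\le J/8$. For $j\le j_0$, bound $\tilde H(j)$ by the integral of $\tilde H$ over $[j-1,j]$. For $j>j_0$, bound it by the integral over $[j,j+1]$. By (10),
$$
\sum_{j=4}^{2J-1}\tilde H(j)\le-\int_0^3\tilde H-\int_{j_0}^{j_0+1}\tilde H .
$$
On $(0,3]$ we have $t\le3$, so $\tilde H\ge\log(u^2/12)$. For $y=\nu(t)\in[j_0,j_0+1]$ we have $t\le2u$, so
$$
|1-u^2/t^2|\ge|t-u|/t\ge|y-\nu(u)|/(5u).
$$
The sum is therefore at most $-6\log u+\log u+C$, which proves the lemma. ∎

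**Proof of Lemma 6.** For $t\in(0,J]$, put $\sigma(t)=1+N_{\beta(t)}/s$. This function is continuous and nondecreasing, and $1\le\sigma\le(J/16)^2$. The product $\beta(t)\sigma(t)$ is nonincreasing, so $\sigma(t)/t^2$ is strictly decreasing. There is thus a unique $u\in[1,J/16]$ with $\sigma(u)=u^2$.

Let $w_j=1+\widehat Y_{\lceil\beta(t_j)\rceil}/s$. By Lemma 5 and $s\ge1$,
$$
|w_j-\sigma(t_j)|\le\theta(t_j)\,\sigma(t_j).
$$
If $t_j\le u$, then $t_j^2\le\sigma(t_j)\le u^2$, so
$$
|1-w_j/t_j^2|\le(1+\theta(t_j))\,u^2/t_j^2-1.
$$
If $t_j\ge u$, then $u^2\le\sigma(t_j)\le t_j^2$, so
$$
|1-w_j/t_j^2|\le1-(1-\theta(t_j))\,u^2/t_j^2.
$$
In both cases the right-hand side is the $j$-th factor in Lemma 9. Finally,
$$
\widehat F=\prod_{j=4}^{2J-1}\frac{1-w_j/t_j^2}{1-1/t_j^2},\qquad\prod_{j=4}^{2J-1}\Big(1-\frac1{t_j^2}\Big)\ge\prod_{j\ge4}\Big(1-\frac4{j^2}\Big)=\frac3{10}.
$$
So $|\widehat F|\le C_1/u^2$. Since $\beta(u)\le D$, we have $u^2=\sigma(u)\ge1+N_D/s$. ∎

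**Proof of Lemma 7.** The $j$-th elementary symmetric function of the numbers $\widehat Z_i$ has modulus at most $w^j/j!$. If $w\le q$, then
$$
|\widehat B_q-\widehat A_{0,\tau}|\le\sum_{j\ge q}\frac{w^j}{j!}\le\Big(\frac wq\Big)^q\sum_{j\ge0}\frac{q^j}{j!}\le\Big(\frac{3w}q\Big)^q .
$$
If $w>q$, then likewise $|\widehat B_q|\le\sum_{j<q}w^j/j!\le(3w/q)^q$. Since $|\widehat G_k|\le1$, it remains to show that $|\widehat G_k\widehat A_{0,\tau}|\le\pi2^{-k}$.

Represent $\xi$ in $[-\frac12,\frac12]$, and recall that $h=2^{\tau-k}$ and $a=\lfloor m/h\rfloor\ge2^{k-1}$. If $|\xi|\ge1/(2h)$, then $|\widehat A_{0,\tau}|\le2^{-\tau}/(2|\xi|)\le2^{-k}$. Otherwise we use $m\xi\in\mathbb Z$ and $|ah-m|<h$ to get
$$
|\widehat G_k|=\frac{|1-e((ah-m)\xi)|}{a\,|1-e(h\xi)|}\le\frac{2\pi h|\xi|}{4ah|\xi|}\le\pi2^{-k}.
$$
In each case the other factor has modulus at most 1. ∎

**Proof of Lemma 8.** Consider the multiples $l$ of 3 in $[6,\tau-3]$. Order the points $m2^{-l}$ around the circle $\mathbb R/\mathbb Z$ and pair consecutive ones. This gives $N\ge c\tau$ disjoint pairs $l_p<l_p'$ with
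$$
\sum_{p=1}^N\big\langle m(2^{-l_p}-2^{-l_p'})\big\rangle\le1 .
$$
Let $\xi_p$ be a multiple of $1/m$ nearest to $2^{-l_p}-2^{-l'_p}$. For every $k<\tau$,
$$
\sum_p\langle2^k\xi_p\rangle\le\sum_l\langle2^{k-l}\rangle+2^k/m\le2 .
$$
Hence the function $\Gamma(j)=\sum_p\cos(2\pi\xi_pj)$ on $\mathbb Z_m$ changes by at most $4\pi$ along any link.

We also have $\frac34\le2^{l_p}\xi_p\le\frac98$. So the $\xi_p$ are at most $9/512$, and any two have ratio at least $16/3$. No nontrivial combination $\sum_pn_p\xi_p$ with integers $|n_p|\le3$ is therefore an integer. For uniform $j\in\mathbb Z_m$, it follows that a polynomial of degree at most 3 in each $\cos(2\pi\xi_pj)$ has the same mean as if the angles were independent and uniform.

Put $a=\sqrt{v/N}\le1$ and consider the Riesz products
$$
R_\pm(j)=\prod_p\big(1\pm a\cos(2\pi\xi_pj)\big).
$$
They are probability densities with respect to the uniform measure, and $\mathbb ER_\pm^2=(1+a^2/2)^N\le\exp(v/2)$. Under $R_\pm$, the function $\Gamma$ has mean $\pm aN/2$ and variance at most $N/2$.

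Let $U=\{\Gamma\ge aN/4\}$ and $V=\{\Gamma\le-aN/4\}$. By Chebyshev's inequality, $U$ has $R_+$-probability at least $1-8/v\ge\frac12$, and the same holds for $V$ under $R_-$. By the Cauchy–Schwarz inequality, each set has density at least $\frac14\exp(-v/2)$, which exceeds $2^{-v}$ for $v\ge16$. Finally, every path between $U$ and $V$ has at least $(aN/2)/(4\pi)=\sqrt{vN}/(8\pi)$ links. ∎
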